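# Existence of optimal controls and switching along characteristics in a Roesser model with Caputo derivatives

Claude

*Autonomous unpublished manuscript*

We study a Lagrange problem for a nonlinear Roesser system with Caputo derivatives of orders $\alpha,\beta\in(0,1)$ and a scalar control entering affinely. Suppose that two explicit numbers computed from the data are positive and that the rectangle is small enough. We prove that optimal controls exist, that all of them are bang-bang, and that their switching sets have locally finite length. Suppose also that $\alpha+\beta\le1$ and that the coefficients coupling the two directions are negative. Then, up to a set of length zero, every optimal control switches only on countably many horizontal and vertical lines, however smooth the data are. Examples show that this can fail if $\alpha+\beta>1$ or if the coupling coefficients are nonnegative.

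**Key words:** Roesser system, partial Caputo derivatives, existence of optimal controls, bang-bang controls, switching sets

## 1. Introduction

This paper deals with the problem

$$\text{minimize } J(u)=\int_P\big(f^0(x,y,z,u)+c(x,y)u\big)\,dx\,dy,\tag{1}$$

subject to

$${}^CD^\alpha_{x+}z^1=f^1(x,y,z,u),\qquad {}^CD^\beta_{y+}z^2=f^2(x,y,z,u),\qquad u\in[-1,1]\tag{2}$$

on $P=[0,a]\times[0,b]$, and

$$z^1(0,y)=\delta(y),\qquad z^2(x,0)=\gamma(x).\tag{3}$$

Here $\alpha,\beta\in(0,1)$, $z=(z^1,z^2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $f^i=A^i(x,y,z)+uB^i(x,y,z)$ for $i=0,1,2$. The term $cu$ is kept apart because our sign and smallness conditions do not involve it. Controls with values $\pm1$ describe switching between two nonlinear Roesser systems, each with its own running cost.

The model goes back to Roesser [11]. Maximum principles for its Caputo version were obtained by Kamocki [8] and by Yusubov and Mahmudov [14]. Existence theorems for Roesser problems with classical or Riemann–Liouville derivatives are given in [7], under structural assumptions on the system and the controls. Existence under convexity assumptions is treated in [3] for ordinary Caputo systems and in [9] for fractional Goursat–Darboux systems. For (1)–(3), convexity in the control does not ensure existence (Example 1). Singular controls of Caputo systems are studied in [13]. These works do not describe the set on which an optimal control switches. That question is delicate even for ordinary differential equations, because of chattering (see [4]).

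Our aim is to prove existence and to describe the switching set. With all functions evaluated at $(0,0,\delta(0),\gamma(0))$, put

$$q_1=-B^0_{z^1}B^1,\qquad q_2=-B^0_{z^2}B^2,\tag{4}$$

$$r_+(v,v')=-B^0_{z^1}f^1_{z^2}(v)B^2-B^0_{z^2}f^2_{z^1}(v')B^1,\qquad r_-(v)=-f^0_{z^1z^2}(v)[B^1,B^2],\tag{5}$$

where $v,v'$ are values of the control. Assume that the data are regular in the sense of Section 3, that $q_1,q_2>0$, and that $a,b$ are below a threshold independent of $c$. We prove the following.

- Optimal controls exist, take only the values $\pm1$, and have switching sets of locally finite length.
- If also $\alpha+\beta\le1$ and $r_+,r_-<0$ for $v,v'=\pm1$, then the switching set lies, up to length zero, on countably many characteristics $x=\mathrm{const}$ and $y=\mathrm{const}$.

A large $c$ forces the switching set close to the curve $c=0$, which may be oblique. An optimal control then has to follow this curve by horizontal and vertical pieces. The threshold has a simple heuristic explanation. Replacing an oblique line by a staircase with steps of size $\ell$ costs about $\ell^2$ per unit length. Through the mixed fractional integral it gains about $\ell^{1+\alpha+\beta}$.

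The proofs use the second-order terms of the cost increment, which are treated as a remainder in [8]. We compare a control with a slightly deformed copy and exchange their values on a suitable set. Taking the maximum and minimum of such a pair is an idea of Savin and Valdinoci [12]. Cinti, Serra and Valdinoci [6] developed it into perimeter estimates for nonlocal minimal surfaces. Their argument needs a nonnegative interaction kernel, whereas ours may be negative at almost every pair of points. The main new tool, Lemma 1, bounds the unfavourable interaction by favourable ones at other scales. Deducing the dimension of a minimizer from second variations has a precedent for interaction energies in [2].

Section 2 fixes the notation. The theorems are proved in Section 3, and Section 4 contains examples. Lemma 1 is proved in the Appendix.

## 2. Preliminaries

The symbols $\lesssim$ and $\approx$ hide constants depending only on $\alpha,\beta$. Constants denoted by $C$ may depend on all the data. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$, and $w_\pm=\max(\pm w,0)$. The functions $u(\cdot,y)$ are called the *rows* of $u$.

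Let $k_\alpha(\tau)=|\tau|^{\alpha-1}/\Gamma(\alpha)$ and

$$(I^\alpha_{x+}v)(x,y)=\int_0^xk_\alpha(x-s)v(s,y)\,ds,\qquad (I^\alpha_{x-}v)(x,y)=\int_x^ak_\alpha(x-s)v(s,y)\,ds.$$

Define $I^\beta_{y\pm}$ likewise, and put $K_1=I^\alpha_{x+}+I^\alpha_{x-}$ and $K_2=I^\beta_{y+}+I^\beta_{y-}$. These two operators commute, and $\|K_2\|\lesssim b^\beta$ on $L^2(P)$. Since $k_\alpha,k_\beta$ have positive Fourier transforms, $K_1$, $K_2$ and $K_1K_2$ are positive definite.

We use the Gronwall lemma of [8, Corollary 1]. If $0\le g\in L^1(P)$ and $g\le C_1+L(I^\alpha_{x+}+I^\beta_{y+})g$, then $g\le C_1D$. Here $D$ depends only on $L,\alpha,\beta$ and upper bounds for $a,b$. By reflection, the same holds for right-sided integrals.

We also need De Giorgi's structure theorem and the slicing of $BV$ functions [1, Sections 3.5 and 3.11]. Let $u\in BV_{\rm loc}(\operatorname{int}P)$ take the values $\pm1$. Its *switching set* $\Sigma$ is the reduced boundary of $\{u=1\}$.

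- The measure $|Du|$ is twice the length measure on $\Sigma$, and $\Sigma$ is covered, up to length zero, by countably many $C^1$ curves. In particular, $|D_xu|$ is concentrated on countably many Lipschitz graphs $x=g(y)$.
- Almost every row has a locally finite set $\Sigma_y$ of switching points, and $|D_xu|(E)=2\int\#\{x\in\Sigma_y:(x,y)\in E\}\,dy$.

For the remaining definitions, identify $P$ with the unit square by scaling. Introduce

$$\xi=\log\frac x{1-x},\qquad \eta=\log\frac y{1-y},\qquad \omega(\xi)=\frac{dx}{d\xi}=x(1-x)\approx e^{-|\xi|},\qquad W=\omega^{1+\alpha}.$$

In these variables $k_\alpha(x-x')\,dx\,dx'=\Phi(\xi,\xi')\,d\xi\,d\xi'$, where

$$\Phi(\xi,\xi')=\big(W(\xi)W(\xi')\big)^{1/2}\,k_\alpha\Big(2\sinh\frac{\xi-\xi'}2\Big).$$

Hence, with $\tau=\xi-\xi'$,

$$\Phi\approx W(\xi)|\tau|^{\alpha-1}\ \ (|\tau|\le30),\qquad \Phi\lesssim\big(W(\xi)W(\xi')\big)^{1/2}e^{-(1-\alpha)|\tau|/2}\ \ (|\tau|\ge1).\tag{6}$$

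Let $\chi_h$ be the diffeomorphism of the $x$-interval given by $\xi\mapsto\xi+h$. For $0<h\le1$ we have $\chi_h(x)=x+O(h)$ and $\chi_h'=1+O(h)$, uniformly in $x$. Put $u^h(x,y)=u(\chi_h(x),y)$. For $|u|\le1$, $h>0$ and $w=u^h-u$, define on the unit square

$$R(h)=\langle K_1w_+,w_-\rangle,\qquad S(h)=\langle K_2w_+,w_-\rangle,\qquad X(h)=\langle K_1K_2w_+,w_-\rangle.$$

These are bounded functions of $h$. Finally, let $\mathcal D_h=\{2^jh:j\ge1\}\cap(0,4]$, and for a function $T\ge0$ put

$$\mathcal LT(h)=\sum_{j\ge0}2^{3\alpha j/2}\,T(2^{-j}h)+h^2\sum_{\rho\in\mathcal D_h}\rho^{\alpha-2}\,T(5\rho).$$

**Lemma 1.** *Let $u$ be measurable, $|u|\le1$ and $0<h\le1$. Then*

$$\|w\|_1\lesssim R(h)^{1/2}+h,\qquad X(h)\lesssim R(h)+h^\alpha\|w\|_1.\tag{7}$$

*If $|u|=1$ a.e., then also*

$$X(h)\lesssim\mathcal L(R+S)(h)+h\min\big(\|w_+\|_1,\|w_-\|_1\big).\tag{8}$$

## 3. Existence and structure of optimal controls

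Let $P$ lie in a fixed rectangle $P_0=[0,a_0]\times[0,b_0]$. We assume throughout:

- **(A)** $A^i,B^i$ are of class $C^2$ on $P_0\times\mathbb R^{n_1+n_2}$, and for $i=1,2$ they are uniformly Lipschitz in $z$. The functions $\delta,\gamma$ are Lipschitz.
- **(A$_c$)** $c$ is bounded, and Lipschitz as a function of $(\xi,\eta)$.

Every Lipschitz function on $P$ satisfies (A$_c$).

Let $\mathcal U$ be the set of measurable $u:P\to[-1,1]$. Write $f=(f^1,f^2)$, $B=(B^1,B^2)$, $\mathbf I_\pm=\operatorname{diag}(I^\alpha_{x\pm},I^\beta_{y\pm})$ and $H=\lambda\cdot f-f^0$. The state and adjoint of $u$ are the solutions of

$$z=(\delta,\gamma)+\mathbf I_+f(\cdot,z,u),\qquad \lambda=\mathbf I_-H_z(\cdot,z,u,\lambda).$$

They exist, are unique, and are bounded uniformly in $u\in\mathcal U$ and $P\subset P_0$. This follows from the contraction principle and the Gronwall lemma, as in [8]. Put $\sigma_u=H_u(\cdot,z,u,\lambda)$. This function is bounded and does not depend on $c$.

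By the implicit function theorem, $J$ is of class $C^2$ near $\mathcal U$ in $L^\infty(P)$. Differentiating and using the adjoint equation, we get

$$J'(u)v=\int_P(c-\sigma_u)v,\qquad -J''(u)[v,w]=\int_P\big(vH_{uz}\zeta_w+wH_{uz}\zeta_v+H_{zz}[\zeta_v,\zeta_w]\big),\tag{9}$$

where $\zeta_v=\sum_{k\ge0}(\mathbf I_+f_z)^k\mathbf I_+Bv$. In particular, $J$ is Lipschitz on $\mathcal U$ in the $L^1$ norm.

The theorems hold on any rectangle satisfying the following conditions. The number $\varepsilon_0=\varepsilon_0(\alpha,\beta)>0$ is fixed in the proof of Theorem 1.

**(K)** There are $\kappa,\Lambda>0$ and $\mu\ge0$, with $\varepsilon:=\mu(a^\alpha+b^\beta)/\kappa\le\varepsilon_0$, such that for every $u\in\mathcal U$

$$-J''(u)[v,w]=\int G_1\,v(x,y)w(s,y)+\int G_2\,v(x,y)w(x,t)+\int G_{12}\,v(x,y)w(s,t).$$

Each integral is over all its displayed variables, and the kernels satisfy

$$\kappa\le\frac{G_1}{k_\alpha(x-s)}\le\Lambda,\qquad \kappa\le\frac{G_2}{k_\beta(y-t)}\le\Lambda,\qquad |G_{12}|\le\mu\,k_\alpha(x-s)k_\beta(y-t).$$

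**(K$_-$)** In addition, $G_{12}\le-\kappa'k_\alpha(x-s)k_\beta(y-t)$ for all $u\in\mathcal U$, with some $\kappa'>0$.

**Proposition 1.** *If $q_1,q_2>0$, there is $r_0>0$, independent of $c$, such that* (K) *holds for $a,b\le r_0$. If also $r_+(v,v')<0$ and $r_-(v)<0$ for $v,v'=\pm1$, then $r_0$ can be chosen so that* (K$_-$) *holds too.*

**Proof.** Insert the series for $\zeta_v,\zeta_w$ into (9) and expand into blocks. Each term has the form $\langle v,\mathcal Tw\rangle$. Here $\mathcal T$ is a product of $i$ fractional integrals in $x$ and $j$ in $y$, separated by uniformly bounded matrix multipliers, and $i+j\ge1$. There are at most $C^{i+j}$ terms of type $(i,j)$.

For any $r$, one of $|x-r|$ and $|r-s|$ is at least $|x-s|/2$. Therefore

$$\int_0^ak_\alpha(x-r)k_\alpha(r-s)\,dr\lesssim a^\alpha k_\alpha(x-s).$$

By Fubini's theorem, a term contributes to $G_1$ if $j=0$, to $G_2$ if $i=0$, and to $G_{12}$ otherwise. Its contribution is bounded, respectively, by

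$$C^ia^{\alpha(i-1)}k_\alpha,\qquad C^jb^{\beta(j-1)}k_\beta,\qquad C^{i+j}a^{\alpha(i-1)}b^{\beta(j-1)}k_\alpha k_\beta.$$

As $a,b\to0$, the terms with $i\ge2$ or $j\ge2$ thus add up to $o(1)k_\alpha$, $o(1)k_\beta$ and $o(1)k_\alpha k_\beta$. Moreover, $z\to(\delta(0),\gamma(0))$ and $\lambda\to0$, uniformly in $u$.

The terms of types $(1,0)$ and $(0,1)$ now give $G_1=(q_1+o(1))k_\alpha$ and $G_2=(q_2+o(1))k_\beta$. The terms of type $(1,1)$ are the integrals of

$$vH_{uz^1}I^\alpha_{x+}f^1_{z^2}I^\beta_{y+}B^2w+vH_{uz^2}I^\beta_{y+}f^2_{z^1}I^\alpha_{x+}B^1w+H_{z^1z^2}[I^\alpha_{x+}B^1v,\,I^\beta_{y+}B^2w]$$

and of the same expression with $v,w$ exchanged. They give $G_{12}=(r_\pm+o(1))k_\alpha k_\beta$ where $\pm(x-s)(y-t)>0$. The arguments of $r_\pm$ are values of $u$ at $(x,t)$ and $(s,y)$. Since $r_\pm$ are affine in their arguments, both assertions follow. ∎

The next lemma describes the variations that we use. Put $e(u)=J(u)-\inf_{\mathcal U}J$.

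**Lemma 2.** *Let $u\in\mathcal U$, $0<h\le1$ and $w=u^h-u$. For a measurable $E\subset P$ put $w'=1_Ew$ and $w''=w-w'$. Then*

$$-\int_0^1\!\!\int_0^1J''(u+sw'+tw'')[w',w'']\,ds\,dt\ \ge\ \int_P(\chi_h'c^h-c)w'-C_0h\|w'\|_1-2e(u),\tag{10}$$

*with $C_0$ independent of $c$. The right side is at least $-Ch\|w'\|_1-2e(u)$.*

**Proof.** A substitution shows that $|(I^\alpha_{x\pm}g)^h-I^\alpha_{x\pm}(g^h)|\le Ch\|g\|_\infty$. The operators $I^\beta_{y\pm}$ commute with $g\mapsto g^h$. Thus, if $z,\lambda$ belong to $v\in\mathcal U$, then $z^h,\lambda^h$ satisfy the equations for $v^h$ up to a uniform error $O(h)$. The Gronwall lemma gives $|\sigma_{v^h}-(\sigma_v)^h|\le Ch$.

Let $J_0(v)=J(v)-\int_P cv$. Integrating the first formula in (9) along the segment from $u$ to $v$, we obtain

$$J_0(v^h)-J_0(u^h)=J_0(v)-J_0(u)+O\big(h\|v-u\|_1\big).$$

Choose $v\in\mathcal U$ with $v^h=u^h-w'=u+w''$. Since $\int_P c(v-u)=-\int_P\chi_h'c^hw'$, it follows that

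$$J(u+w'')-J(u+w)\ge-e(u)+\int_P(\chi_h'c^h-c)w'-C_0h\|w'\|_1.$$

Add the inequality $J(u+w')-J(u)\ge-e(u)$. The sum of the left sides is the left side of (10). All the controls $u+sw'+tw''$ belong to $\mathcal U$, because $w'w''=0$. The last assertion follows from (A$_c$). ∎

**Theorem 1.** *Assume* (A), (A$_c$) *and* (K). *Then every minimizing sequence has a subsequence converging in $L^1(P)$ to an optimal control. Every optimal control $u$ satisfies $|u|=1$ a.e., belongs to $BV_{\rm loc}(\operatorname{int}P)$, and satisfies*

$$\int x(a-x)\,d|D_xu|+\int y(b-y)\,d|D_yu|<\infty.\tag{11}$$

*In particular, the problem with the nonconvex control set $\{-1,1\}$ has a solution.*

**Proof.** *Step 1: existence.* For $u\in\mathcal U$ put $T=a^\alpha R+b^\beta S$. Apply Lemma 2 with $E=\{w>0\}$, so that $w'=w_+$ and $w''=-w_-$. By (K) and scaling,

$$T(h)\le\frac\mu\kappa a^\alpha b^\beta X(h)+C\big(h\|w\|_1+e(u)\big),\qquad0<h\le1.\tag{12}$$

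Note that $\frac\mu\kappa a^\alpha b^\beta(R+S)\le\varepsilon T$. Let $c_1$ be the largest constant in Lemma 1, and require $c_1\varepsilon_0\le\frac12$. Then (7) and (12) give $T\le\frac12T+Ch^\alpha(T^{1/2}+h)+Ce(u)$. Hence

$$T(h)\le C\big(h^{2\alpha}+e(u)\big),\qquad\|u^h-u\|_1\le C\big(h^\alpha+e(u)^{1/2}\big).\tag{13}$$

The same argument applies to translations in $\eta$, with $\beta$ in place of $\alpha$. By the Kolmogorov–Riesz theorem in the variables $(\xi,\eta)$, a minimizing sequence is relatively compact in $L^1_{\rm loc}$. Being bounded, it is relatively compact in $L^1(P)$. Its limit points are optimal, since $J$ is continuous in $L^1$.

*Step 2: the bang-bang property.* From now on $u$ is optimal. Suppose that $|u|\le1-t$ on a set of positive measure, for some $t>0$, and let $v$ be the indicator of that set. Then $u\pm tv\in\mathcal U$, so $J''(u)[v,v]\ge0$. On the other hand, for small $\varepsilon_0$,

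$$-J''(u)[v,v]\ge\kappa\langle K_1v,v\rangle-\mu\langle K_1K_2v,v\rangle\ge(\kappa-\mu\|K_2\|)\langle K_1v,v\rangle>0.$$

This contradiction shows that $|u|=1$ a.e.

*Step 3: bounded variation.* We may now insert (8) into (12). By (7), $Ch\|w\|_1\le\frac12T(h)+C'h^2$. Therefore

$$T(h)\le2c_1\varepsilon\,\mathcal LT(h)+Ch^2,\qquad0<h\le1.\tag{14}$$

For $t\ge0$ let $\Theta_t(h)=h^2+th^{2\alpha}$. We have $\Theta_t(2^{-j}h)\le2^{-2\alpha j}\Theta_t(h)$, and $\Theta_t(h)/h^2$ is nonincreasing. It follows that

$$\mathcal L\Theta_t\le c_2\Theta_t,\qquad c_2=c_2(\alpha).$$

Our last requirement on $\varepsilon_0$ is $4c_1c_2\varepsilon_0\le1$.

For $t>0$ the number $N_t=\sup_{h>0}T(h)/\Theta_t(h)$ is finite by (13). Inequality (14) and the boundedness of $T$ give $N_t\le\frac12N_t+C$, with $C$ independent of $t$. Letting $t\to0$ yields $T(h)\le Ch^2$. By Lemma 1,

$$R(h)+S(h)+X(h)\le Ch^2,\qquad\|u^h-u\|_1\le Ch.\tag{15}$$

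The last estimate is a weighted bound on difference quotients in $\xi$, and it bounds the first integral in (11). The second is treated symmetrically. ∎

We come to the main result.

**Theorem 2.** *Assume* (A), (A$_c$), (K), (K$_-$) *and $\alpha+\beta\le1$. Let $u$ be any optimal control.*

*(a) The measure $D_xu$ is concentrated on countably many vertical lines, and $D_yu$ on countably many horizontal lines. These lines contain the switching set up to length zero.*

*(b) If $\alpha+\beta<1$ and $u$ is monotone in each variable, then its switching curve is a staircase. Only finitely many steps meet any compact subset of $\operatorname{int}P$.*

**Proof.** In sums involving $\Phi$, switching points are expressed in the variable $\xi$.

*Step 1: switchings in one row.* The switchings of a row are alternately upward and downward. For small $h$, near a switching point $p$ we have $w=\pm2$ on $(p-h,p)$ and $w=0$ elsewhere. By (15) and Fatou's lemma, the sum of $\Phi(p,q)$ over pairs of opposite switchings $p,q\in\Sigma_y$ is integrable in $y$.

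Let $n_i(y)$ count the switchings in $[i,i+1)$, and let $n_i^\pm$ count those of each kind. Then $n_i^2\lesssim1+n_i^+n_i^-$, so (6) gives the first of the estimates

$$\int\sum_{i\in\mathbb Z}W(i)\,n_i(y)^2\,dy<\infty,\qquad\int\sum_{p,q\in\Sigma_y,\ p\ne q}\Phi(p,q)\,dy<\infty.\tag{16}$$

In the second, pairs with $|p-q|\ge1$ are controlled by the first estimate, (6) and Young's inequality. If $p<q<p+1$ are of the same kind, let $q'$ be the switching immediately before $q$. It is opposite to $p$, and $\Phi(p,q)\lesssim\Phi(p,q')$. The map $(p,q)\mapsto(p,q')$ is injective, so (16) follows.

*Step 2: switchings in different rows.* We claim that

$$\iint k_\beta(y-t)\sum_{p\in\Sigma_y,\ q\in\Sigma_t,\ p\ne q}\Phi(p,q)\,dy\,dt<\infty.\tag{17}$$

Let $\mathcal E\subset\mathbb R$ be measurable, and apply Lemma 2 to $E=\{\xi\in\mathcal E\}$. Since $E$ consists of whole vertical lines, the $G_2$ term vanishes. By (K) and (K$_-$), for $w_1=w(x,y)$ and $w_2=w(s,t)$,

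$$G_{12}w_1w_2\le k_\alpha k_\beta\big(-\kappa'|w_1w_2|+2\mu(w_1w_2)_-\big).$$

The integral of the last summand is at most $CX(h)\le Ch^2$. With $d(\xi,\xi')=1_{\mathcal E}(\xi)\,1_{\mathbb R\setminus\mathcal E}(\xi')$, Lemma 2 and (15) therefore give

$$\int k_\beta(y-t)\,\Phi\,d\;|w(\xi,y)||w(\xi',t)|\ \le\ Ch^2+C\int\Phi\,d\;|w(\xi,y)||w(\xi',y)|.\tag{18}$$

The constant does not depend on $\mathcal E$.

Cut the line at the points of a Poisson process of intensity $\nu/2$. Let $\mathcal E$ consist of every other interval, with the parity chosen by a fair coin. Taking expectations, we obtain (18) with

$$d=\tfrac14\big(1-e^{-\nu|\xi-\xi'|}\big).$$

For this $d$ the function $\Phi d$ is continuous and vanishes on the diagonal. It satisfies the second bound in (6) for all $\tau$, with a constant depending on $\nu$. Also $|w(\cdot,y)|\le2\sum_{p\in\Sigma_y}1_{[p-h,p]}$.

Divide (18) by $h^2$ and let $h\to0$. The first estimate in (16) allows dominated convergence on the right. By the second, the upper limit is bounded independently of $\nu$. Apply Fatou's lemma on the left, and then let $\nu\to\infty$. This proves (17).

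*Step 3: proof of (a).* Consider a compact Lipschitz graph $x=g(y)$ inside $P$, and let $Y=\{y:g(y)\in\Sigma_y\}$. Since $|g(y)-g(t)|\le C|y-t|$, estimate (17) implies

$$\iint_{Y\times Y}1_{\{g(y)\ne g(t)\}}\,|y-t|^{\alpha+\beta-2}\,dy\,dt<\infty.$$

Remove from $Y$ the countably many level sets of $g$ that have positive measure, and call the remainder $Y'$. Then $g(y)\ne g(t)$ a.e. on $Y'\times Y'$, so

$$\int|Y'\cap(Y'+\tau)|\;|\tau|^{\alpha+\beta-2}\,d\tau<\infty.$$

The first factor tends to $|Y'|$ as $\tau\to0$, while $\alpha+\beta-2\le-1$. Hence $|Y'|=0$. The part of $|D_xu|$ on the graph is thus concentrated on countably many vertical lines. Countably many such graphs carry $|D_xu|$, which proves the assertion for $D_xu$. The assertion for $D_yu$ is symmetric.

*Step 4: proof of (b).* The switching set is now a monotone curve. By (a), its vertical and horizontal steps account for all its length. In particular, between two steps of one kind there is a step of the other kind.

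Suppose that steps accumulate at an interior point. Then there are arbitrarily short arcs near that point with infinitely many steps of both kinds. Let such an arc have width $\ell_1$ and height $\ell_2$. Denote by $m(I)$ the measure of the set of rows whose switching point lies in $I$. Choose an interval $I$ inside the horizontal range of the arc, with $0<m(I)\le\ell_2/2$, at whose endpoints $m$ has a finite derivative.

Apply Lemma 2 with $E=\{x\in I\}$. The function $w$ has one sign, and the $G_2$ term vanishes. The $G_1$ term involves only rows switching within $O(h)$ of an endpoint of $I$. These rows have measure $O(h)$, and each contributes $O(h^{1+\alpha})$. Finally, $\limsup_{h\to0}h^{-1}\|w'\|_1\le Cm(I)$.

Divide by $h^2$ and use Fatou's lemma. Rows of the arc of total measure at least $\ell_2/2$ switch outside $I$, so

$$m(I)\cdot\frac{\ell_2}2\cdot\ell_1^{\alpha-1}\ell_2^{\beta-1}\le Cm(I).$$

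Here $C$ is uniform near the accumulation point. Thus $\ell_2^\beta\le C\ell_1^{1-\alpha}$, and by symmetry $\ell_1^\alpha\le C\ell_2^{1-\beta}$. For $\ell=\max(\ell_1,\ell_2)$, one of these inequalities gives $1\le C\ell^{1-\alpha-\beta}$. This is impossible for short arcs. ∎

## 4. Theoretical examples

In all the examples $\delta=0$ and $\gamma=0$.

**Example 1 (the sign condition for existence).** Let $f^1=f^2=u$, $f^0=u(z^2-z^1)$ and $c=0$. Then $q_1=1$, $q_2=-1$, and

$$J(u)=\tfrac12\langle K_2u,u\rangle-\tfrac12\langle K_1u,u\rangle\ge-\tfrac12\langle K_11,1\rangle.$$

The controls $\operatorname{sign}\sin ny$ approach this bound. Equality would require $\langle K_2u,u\rangle=0$, hence $u=0$, but $J(0)=0$. So there is no optimal control on any rectangle.

The next two examples concern the system with $z^1=(z^1_1,z^1_2)$ and

$$f^1=(u,z^2),\qquad f^2=u,\qquad f^0=-uz^1_1-uz^2-\varrho\,(z^1_1z^2+uz^1_2).$$

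Here $q_1=q_2=1$ and $r_\pm=\varrho$. After scaling to the unit square, with $\varrho'=\varrho a^\alpha b^\beta$,

$$\frac{J(u)}{ab}=\langle c,u\rangle-\tfrac12\big\langle(a^\alpha K_1+b^\beta K_2+\varrho'K_1K_2)u,u\big\rangle.$$

We take any rectangle with $|\varrho|(a^\alpha+b^\beta)\le\varepsilon_0$. Then (K) holds, and (K$_-$) holds if $\varrho<0$. Put

$$\vartheta(x,y)=\frac{y-x}{x+y-2xy}=\tanh\frac{\eta-\xi}2.$$

This function satisfies (A$_c$) and is analytic inside the square.

**Example 2 (staircases).** Let $\alpha+\beta<1$, $\varrho<0$ and $c=N\vartheta$, with $N$ large. We show that every optimal control $u$ switches on a locally finite staircase within distance $O(1/N)$ of the diagonal.

Let $|\sigma_u|\le C_1$, with $C_1$ independent of $N$. By (9), $u=-\operatorname{sign}c$ outside the band $|c|\le C_1$. If $w(\xi,\eta)<0$, then $u(\xi,\eta)=1$ and $u(\xi+h,\eta)=-1$. Since $c$ decreases in $\xi$, both points lie in the band, where $\partial_\xi c\le-N/4$.

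Consequently, $w_-=0$ for $h\ge1$. For $h\le1$ we have $c-\chi_h'c^h\ge(N/4-C)h$ on $\{w<0\}$, with $C$ independent of $N$. Apply (10) with $E=\{w<0\}$ and then (8). For large $N$ this gives

$$T(h)+h\|w_-\|_1\le c_1\varepsilon\,\mathcal LT(h),\qquad 0<h\le1.$$

By (15), $\sup_h T(h)/h^2$ is finite. Since $c_1c_2\varepsilon<1$, it is zero, and so $w_-=0$ for every $h$. Thus $u$ is nondecreasing in $x$. Likewise it is nonincreasing in $y$, and Theorem 2(b) applies.

**Example 3 (sharpness of Theorem 2).** Suppose that $\varrho\ge0$ or $\alpha+\beta>1$. We construct $c$ satisfying (A$_c$) for which $u_*=\operatorname{sign}(x-y)$ is the only optimal control.

Regard $u_*$ as a function on $\mathbb R^2$, and let $Q$ be the unit square. Let $\mathcal K$ be the restriction to $[-1,1]^2$ of the nonnegative measure

$$a^\alpha k_\alpha\otimes\delta_0+b^\beta\delta_0\otimes k_\beta+\max(\varrho',0)\,k_\alpha\otimes k_\beta,$$

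where $\delta_0$ is the Dirac measure. We use the calibration of half-spaces from [5, 10]. Extend $u\in\mathcal U$ by $u_*$ outside $Q$. Then

$$1-u(p+e)u(p)\ge\big(u(p+e)-u(p)\big)u_*(e),$$

with equality a.e. for $u=u_*$. Subtract the equality from the inequality, and integrate in $p\in\mathbb R^2$ and then against $\mathcal K(de)$. The right side integrates to zero. Hence $u_*$ minimizes

$$J_1(u)=\langle c_0,u\rangle-\tfrac12\langle\mathcal K*(1_Qu),u\rangle,\qquad c_0=-\mathcal K*(1_{\mathbb R^2\setminus Q}\,u_*),$$

where the scalar products are taken over $Q$.

The first two parts of $\mathcal K$ contribute to $c_0$ multiples of $x^\alpha-(1-x)^\alpha$ and $y^\beta-(1-y)^\beta$. The measure $D_x(1_{\mathbb R^2\setminus Q}u_*)$ lies outside the strip $0<x<1$, and the $y$-marginal of its total variation has bounded density. So the third contribution has $x$-derivative $O(\min(x,1-x)^{\alpha-1})$, and similarly in $y$. Thus $c_0$ satisfies (A$_c$).

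If $\varrho\ge0$, the choice $c=c_0+\vartheta$ makes $u_*$ the unique minimizer.

Now let $\varrho<0$ and $\alpha+\beta>1$, and put $F=K_1K_2u_*$ on $Q$. Then

$$F_x=2\int_0^1k_\alpha(x-s)k_\beta(y-s)\,ds+O\big(\min(x,1-x)^{\alpha-1}\big).$$

The integral is bounded by Hölder's inequality, because $\alpha+\beta>1$. The same applies to $F_y$, so $F$ is bounded and Lipschitz in $(\xi,\eta)$. Let $F_0(x,y)=F(x,x)$. Then $|F-F_0|\le C|\vartheta|$. Direct integration shows that $F_0$ is a combination of products of powers of $x$ and $1-x$.

For $c=c_0-|\varrho'|F_0+N\vartheta$ we have

$$\frac{J(u)}{ab}=J_1(u)+\frac{|\varrho'|}2\big\langle K_1K_2(u-u_*),u-u_*\big\rangle+\big\langle N\vartheta+|\varrho'|(F-F_0),u\big\rangle+\text{const}.$$

For large $N$, each term is minimized by $u_*$, and the linear term is minimized only by $u_*$. The optimal control therefore switches on the diagonal, and $c$ is analytic inside the square.

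## 5. Conclusions

If $q_1,q_2>0$ and the rectangle is small, the Caputo derivatives have the effect of a cost of switching. Minimizing sequences are compact, and optimal controls are bang-bang with switching sets of locally finite length. With negative coupling, the value $\alpha+\beta=1$ separates two geometries. Above it, oblique switching curves can be optimal. At and below it, switching is confined to countably many characteristics, up to length zero.

We have not treated rectangles on which (K) fails, or the case where $r_+$ and $r_-$ have different signs. Local finiteness of the number of steps is proved only for monotone optimal controls and $\alpha+\beta<1$.

## Appendix

Here we prove Lemma 1. Rows are regarded as Borel functions of $\xi\in\mathbb R$, and $\Delta_h\varphi=\varphi(\cdot+h)-\varphi$. For rows $\varphi,\psi$ and a bounded interval $I$, put

$$V^\pm(\varphi;I)=\int_I(\Delta_h\varphi)_\pm,\qquad \Pi_h(\varphi;I)=V^+(\varphi;I)\,V^-(\varphi;I),$$

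$$X_{\varphi\psi}=\iint\Phi(\xi,\xi')\,(\Delta_h\varphi)_+(\xi)\,(\Delta_h\psi)_-(\xi')\,d\xi\,d\xi',\qquad R_\varphi(h)=X_{\varphi\varphi}.$$

With $\varphi=u(\cdot,y)$ and $\psi=u(\cdot,t)$, we have $R=\int R_\varphi\,dy$ and $X=\iint k_\beta(y-t)X_{\varphi\psi}\,dy\,dt$. Since $|\int_I\Delta_h\varphi|\le2h$,

$$V^\pm\le\Pi_h^{1/2}+2h,\qquad(V^\pm)^2\le\Pi_h+2hV^\pm.\tag{19}$$

*Step 1: distant pairs.* Let $I_i=[i,i+1]$. By (6), $\sum_iW(i)\Pi_h(\varphi;I_i)\lesssim R_\varphi$. Since $\sum_i\omega(i)^2/W(i)<\infty$, (19) and the Cauchy–Schwarz inequality give the first estimate in (7).

The part of $X_{\varphi\psi}$ with $|\xi-\xi'|\ge1$ is bounded by a constant times

$$\sum_{i,j}\big(W(i)W(j)\big)^{1/2}e^{-(1-\alpha)|i-j|/2}\,\big(\Pi_h(\varphi;I_i)^{1/2}+h\big)\,V^-(\psi;I_j).$$

For the summand containing $\Pi_h^{1/2}$, use Young's inequality and (19). For the summand containing $h$, note that the sum of the weights over $i$ is $\lesssim\omega(j)$. This part is therefore

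$$\lesssim R_\varphi+R_\psi+h\int\omega\,(\Delta_h\psi)_-.\tag{20}$$

*Step 2: nearby pairs.* For $I=[s,s+\rho]$ put $I^*=[s-3\rho,s+4\rho]$ and

$$E(I)=V^+(\varphi;I)V^-(\psi;I)+h\min\big(V^+(\varphi;I),V^-(\psi;I)\big).$$

The part of $X_{\varphi\psi}$ with $|\xi-\xi'|\le1$ is

$$\lesssim\sum_{\rho\in\mathcal D_h}\rho^{\alpha-2}\int W(s)\,E([s,s+\rho])\,ds.\tag{21}$$

Indeed, the set of $s$ for which $\xi,\xi'\in I$ has measure $(\rho-|\xi-\xi'|)_+$. If $h\le|\xi-\xi'|\le1$, use a $\rho\in\mathcal D_h$ between $2|\xi-\xi'|$ and $4|\xi-\xi'|$, and the first term of $E$. If $|\xi-\xi'|<h$, use $\rho=2h$ and

$$\iint_{I\times I}|\xi-\xi'|^{\alpha-1}(\Delta_h\varphi)_+(\xi)(\Delta_h\psi)_-(\xi')\lesssim h^\alpha\min\big(V^+(\varphi;I),V^-(\psi;I)\big).$$

In the opposite direction, Fubini's theorem, (6) and a geometric sum give

$$\sum_{\rho\in\mathcal D_h}\rho^{\alpha-2}\int W(s)\,\Pi_h(\varphi;I^*)\,ds\lesssim R_\varphi(h).\tag{22}$$

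By (19),

$$E(I)\lesssim\Pi_h(\varphi;I)+\Pi_h(\psi;I)+hV^+(\varphi;I)+hV^-(\psi;I).$$

Insert this into (21), and use (22) and $\sum_{\rho\in\mathcal D_h}\rho^{\alpha-1}\lesssim h^{\alpha-1}$. Adding (20) and integrating against $k_\beta(y-t)$ proves the second estimate in (7).

*Step 3: irregular points.* From now on the rows take the values $\pm1$. Let $\varphi_h(\xi)=h^{-1}\int_\xi^{\xi+h}\varphi$, so that $\Delta_h\varphi=h\varphi_h'$. Put

$$M_h(\xi)=\max\big(\varphi(\xi)\varphi_h(\xi-h),\ \varphi(\xi)\varphi_h(\xi)\big).$$

Call $\xi$ *regular* if $M_h(\xi)\ge\frac12$, and let $Z_\varphi$ be the set of the other points. We claim that

$$h^\alpha\int_{Z_\varphi}W\lesssim\sum_{j\ge1}2^{3\alpha j/2}R_\varphi(2^{-j}h).\tag{23}$$

Let $d_\ell=(M_\ell-M_{2\ell})_+$. Fix $\xi$ with $d_\ell(\xi)>0$. Changing the sign of $\varphi$ if necessary, assume $\varphi(\xi)=1$. Write $m_k=\varphi_\ell(\xi+k\ell)$. Then

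$$M_\ell=\max(m_{-1},m_0),\qquad M_{2\ell}=\tfrac12\max(m_{-2}+m_{-1},\ m_0+m_1).$$

If $M_\ell=m_0$, then $m_1\le m_0-d_\ell$ and $\min(m_{-2},m_{-1})\le m_0-d_\ell$. The case $M_\ell=m_{-1}$ is symmetric. In both cases $\varphi_\ell$ rises by at least $d_\ell$ and falls by at least $d_\ell$ on $[\xi-2\ell,\xi+\ell]$. Hence

$$\ell^2d_\ell(\xi)^2\le\Pi_\ell\big(\varphi;[\xi-2\ell,\xi+\ell]\big).$$

Integration and (6) give $\int Wd_\ell^2\lesssim\ell^{-\alpha}R_\varphi(\ell)$.

Since $M_\ell\to1$ a.e. as $\ell\to0$, we have $\frac12\le\sum_{j\ge1}d_{2^{-j}h}$ a.e. on $Z_\varphi$. By the Cauchy–Schwarz inequality, $1\lesssim\sum_{j\ge1}2^{\alpha j/2}d_{2^{-j}h}^2$ there. This proves (23).

*Step 4: comparison of two rows.* Let $Z=Z_\varphi\cup Z_\psi$, and let $I=[s,s+\rho]$ with $\rho\ge h$. We show that

$$E(I)\lesssim\Pi_h(\varphi;I^*)+\Pi_h(\psi;I^*)+h|Z\cap I^*|+\frac{h^2}\rho\int_{I^*}(\Delta_{5\rho}\varphi)_+(\Delta_{5\rho}\psi)_-.\tag{24}$$

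We use the following observation. Suppose that $\xi$ and $\xi'\ge\xi+h$ are regular, with $\varphi(\xi)=-1$ and $\varphi(\xi')=1$. Then $\varphi_h\le-\frac12$ at $\xi-h$ or $\xi$, and $\varphi_h\ge\frac12$ at $\xi'-h$ or $\xi'$. Hence $V^+(\varphi;[\xi-h,\xi'])\ge h$. With the values of $\varphi$ reversed, the same holds for $V^-$.

By (19), $E(I)\lesssim\Pi_h(\varphi;I^*)+\Pi_h(\psi;I^*)+h^2$. In proving (24) we may therefore assume that

$$\Pi_h(\varphi;I^*)<h^2,\qquad\Pi_h(\psi;I^*)<h^2,\qquad|Z\cap I^*|<h/2.$$

Then $V^+(\varphi;I)$ and $V^-(\psi;I)$ are at most $3h$, and

$$E(I)\le4h\min\big(V^+(\varphi;I),V^-(\psi;I)\big)\le12h^2.$$

Suppose that for every $\xi\in I$ with $\Delta_h\varphi(\xi)>0$, one of $\xi,\xi+h$ lies in $Z$. Then $V^+(\varphi;I)\le4|Z\cap I^*|$, and (24) holds. The same reasoning applies to the points of $I$ where $\Delta_h\psi<0$.

In the remaining case, there is $\xi\in I$ with $\xi,\xi+h\notin Z$, $\varphi(\xi)=-1$ and $\varphi(\xi+h)=1$. There is also such a pair for $\psi$, with the values reversed. The observation gives $V^+(\varphi;I^*)\ge h$, and therefore $V^-(\varphi;I^*)<h$. By the observation again, outside $Z$,

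$$\varphi=-1\ \text{ on }[s-2\rho,s-\rho],\qquad\varphi=1\ \text{ on }[s+3\rho,s+4\rho].$$

In the same way $\psi$ takes the opposite values there. The integrand in (24) thus equals $4$ on a set of measure at least $\rho/2$. The last term of (24) is at least $2h^2$, which proves (24).

*Step 5: conclusion.* Insert (24) into (21). Using (20), (22), (23) and $W\le\omega$, we obtain

$$X_{\varphi\psi}\lesssim\sum_{j\ge0}2^{3\alpha j/2}(R_\varphi+R_\psi)(2^{-j}h)+h^2\sum_{\rho\in\mathcal D_h}\rho^{\alpha-2}\int\omega\,(\Delta_{5\rho}\varphi)_+(\Delta_{5\rho}\psi)_-+h\int\omega\,(\Delta_h\psi)_-.$$

Integration against $k_\beta(y-t)\,dy\,dt$ gives $X(h)\lesssim\mathcal L(R+S)(h)+h\|w_-\|_1$. Replacing $u$ by $-u$ exchanges $w_+$ and $w_-$ and leaves $R,S,X$ unchanged. This proves (8). ∎
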